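# Stability and Excess Risk for Multi-Pass and Markov SGD under Uniform Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

On non-smooth convex losses, a second pass over $n$ examples can raise the excess risk of stochastic gradient descent (SGD) from $n^{-1/2}$ to a constant. Vansover-Hager, Koren and Livni proved this and asked whether it can also happen when uniform convergence holds, for example for linear predictors. We answer both forms of the question.

For linear predictors it cannot: averaged SGD keeps the optimal rate $n^{-1/2}$, with no logarithmic factor, for any number of passes in any data-independent order. Under uniform convergence alone it can. With the usual stepsize and a uniform deviation of $U/\sqrt s$ on samples of size $s$, the worst-case excess risk of single-shuffle SGD is $\Theta(\min\{1,U^{2/3}n^{-1/6}\})$. The positive result applies a pathwise stability argument to an auxiliary proximal sequence, and it extends to Markov chain sampling with no assumption on the mixing time.

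## 1 Introduction

One pass of SGD over $n$ independent examples learns a convex Lipschitz loss at the minimax rate $n^{-1/2}$ [Nemirovski and Yudin, 1983]. In practice examples are reused. A dataset may be shuffled once and read repeatedly, or it may be stored on a network and visited by a random walk. The iterate then depends on the example it is about to process, and the one-pass analysis no longer applies.

Stability handles this dependence. In their study of decentralized Markov SGD, J. Wang et al. [2026] follow P. Wang et al. [2022] in bounding the effect of one example along a fixed sampling path. They then sum over examples using
$$\sum_{k=1}^n\mathbb I[j_t=k]=1,\tag{1}$$
where $j_t$ is the index used at step $t$. The law of the sampler drops out. For non-smooth losses, however, these bounds contain a term $\eta\sqrt T$, where $\eta$ is the stepsize and $T$ is the number of steps. This term is of constant order when $\eta=n^{-1/2}$ and $T=2n$.

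Vansover-Hager et al. [2025] showed that the term also appears in the excess risk, from the second pass onward. Their construction relies on a large gap between training and test error. The first open question in their paper is whether such a gap is needed:

> *Can additional passes destroy the performance of SGD when uniform convergence holds, and in particular for low-norm linear predictors with a Lipschitz loss?*

The answer is no for linear predictors and yes for uniform convergence in general. We obtain the sharp rate in both cases.

### 1.1 Differences and Technical Challenges

If every pass is reshuffled, the next example is random given the past, and uniform convergence suffices [Shamir, 2016]. If the order is repeated, this randomness is absent. The known bounds on the optimization error are then as weak as the stability bounds, so a small generalization gap does not settle the question.

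We apply (1) to a *proximal companion* of SGD, used only in the analysis. The companion is stable without smoothness, and it controls the correlation between SGD and the gradient noise at the optimum. The rest of the loss is non-negative. For linear predictors, we transfer this part from training data to test data by compressing the whole trajectory.

### 1.2 Contributions

- **Stability for arbitrary sampling.** We bound the correlation between SGD and the gradient noise in terms of visit counts, with no $\eta\sqrt T$ term (Theorem 1).
- **Optimal excess risk for linear predictors.** Multi-pass SGD attains $O(n^{-1/2})$ for every data-independent sequence of permutations (Corollary 1). The same rate holds for Markov chains with boundedly many expected returns, when the average is taken over first visits (Corollary 2).
- **The exact rate under uniform convergence.** We prove matching upper and lower bounds for single-shuffle SGD (Theorems 3 and 4). Its excess risk can be constant even when the generalization gap is $n^{-1/4}$ uniformly over the domain.

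| Losses | Reference | $\eta=n^{-1/2}$ | Best $\eta\le 1/10$ |
|---|---|---|---|
| Convex Lipschitz | Vansover-Hager et al. [2025] | $\Theta(1)$ | $\Theta(n^{-1/4})$ |
| Uniform convergence, $U=n^{1/4}$ | Corollary 3 | $\Theta(1)$ | $\Theta(n^{-1/4})$ |
| Uniform convergence, $U=1$ | Corollary 3 | $\Theta(n^{-1/6})$ | $\Theta(n^{-1/4})$ |
| Linear predictors | Earlier general bounds | $O(1)$ | $O(n^{-1/4})$ |
| Linear predictors | Corollary 1 | $\Theta(n^{-1/2})$ | $\Theta(n^{-1/2})$ |

*Table 1: Worst-case excess risk of averaged single-shuffle SGD after a fixed number $K\ge2$ of passes. ($U$: the constant in Assumption 3.)*

## 2 Related Work

**Generalization of Multi-Pass SGD.** Stability bounds were proved by Hardt et al. [2016] for smooth losses, and by Bassily et al. [2020] and Lei and Ying [2020] for non-smooth ones. For a fixed number of single-shuffle passes, the non-smooth optimization bounds of Koren et al. [2022] and Liu and Zhou [2025] are of order $n^{-1/4}$. For linear predictors, optimal rates are known for a freshly shuffled pass [Shamir, 2016] and for full-batch gradient descent [Amir et al., 2022]. Neither result covers a repeated order.

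**Markov Chain and General Sampling.** Identity (1) underlies the stability bounds of P. Wang et al. [2022] and J. Wang et al. [2026], and those of Nikolakakis et al. [2023] for general batch schedules. The resulting non-smooth risk bounds contain $\eta\sqrt T+1/(\eta T)$, so they need $T\gtrsim n^2$ steps to reach $n^{-1/2}$. For sampling with replacement, Koren et al. [2022] reach this rate in $n$ steps with a weighted average, using the fact that many draws are new examples.

**Sources of Our Tools.** Carmon et al. [2024] split a convex loss into a linear part and a non-negative part to analyze empirical risk minimizers. Building covers from mistake bounds goes back to Zhang [2002] and Ben-David et al. [2009]. Our lower bound uses orthogonal subgradient steps [Bassily et al., 2020; Amir et al., 2021] and stores the sample in the iterate [Schliserman et al., 2024; Livni, 2024; Vansover-Hager et al., 2025]. Its new ingredient is a periodic trajectory that fits only the examples near its current position in the order.

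## 3 Preliminaries

Let $\mathcal W\subset\mathbb R^d$ be compact and convex, with diameter at most $D$. The sample $S=(Z_1,\dots,Z_n)$ is drawn i.i.d. from a distribution $\mathcal D$. The population risk $R(w)=\mathbb Ef(w;Z)$ is assumed finite, and $w^*$ minimizes it over $\mathcal W$. The excess risk is
$$\Phi(w)=R(w)-R(w^*).$$

### 3.1 SGD with Data-Independent Sampling

From a fixed $w_1\in\mathcal W$, SGD iterates
$$w_{t+1}=\mathbf P_{\mathcal W}\big(w_t-\eta\,g(w_t;Z_{j_t})\big),\qquad t=1,\dots,T.$$
Here $\mathbf P_{\mathcal W}$ is the Euclidean projection and $g(w;Z)\in\partial f(w;Z)$ is any measurable selection. The index sequence $(j_t)$ is independent of $S$. We write $f_t=f(\cdot\,;Z_{j_t})$ and $\bar w_T=\frac1T\sum_{t\le T}w_t$.

**Sampling Order.** In *multi-pass SGD*, $T=Kn$ and each of the $K$ passes follows a permutation of $[n]$. *Single shuffle* uses the same permutation in every pass. In *Markov SGD*, $(j_t)$ is a Markov chain on $[n]$ with transition matrix $H$.

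**Definition 1 (Blocks and First Visits).** Partition $[T]$ into intervals, called blocks. For a block $I$, let
$$N_k(I)=\sum_{t\in I}\mathbb I[j_t=k],\qquad Q_I=\sum_{k=1}^nN_k(I)^2 .$$
Let $\mathcal F$ be the set of times whose index has not appeared earlier in the same block. Define $\bar w_{\mathcal F}=\frac1{|\mathcal F|}\sum_{t\in\mathcal F}w_t$.

**Remark 1.** By (1), $\sum_kN_k(I)=|I|$. Hence $Q_I\ge|I|$, and Cauchy–Schwarz gives
$$|\mathcal F|\ge T^2\Big/\sum_IQ_I.\tag{2}$$
If the blocks are passes, then $Q_I=n$ and $\bar w_{\mathcal F}=\bar w_T$.

## 4 Main Results

**Assumption 1 (Convex and Lipschitz).** Each $f(\cdot\,;Z)$ is convex and $L$-Lipschitz on $\mathbb R^d$.

**Assumption 2 (Linear Predictors).** The loss has the form
$$f(w;Z)=\ell(\langle w,x(Z)\rangle;Z)+\psi(w),$$
where $\|x(Z)\|\le1$, each $\ell(\cdot\,;Z)$ is convex and $L$-Lipschitz, and $\psi$ is convex.

**Remark 2.** This covers the hinge, absolute and quantile losses, with or without a regularizer, in any dimension.

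**Assumption 3 (Uniform Convergence).** For every $s\ge1$ and i.i.d. $Z_1,\dots,Z_s$,
$$\mathbb E\sup_{w\in\mathcal W}\Big|R(w)-\frac1s\sum_{i=1}^sf(w;Z_i)\Big|\le\frac U{\sqrt s}.$$

**Remark 3.** By the standard contraction inequality, linear predictors satisfy this with $U=O(LD)$ once $f(w^*;Z)$ is subtracted from the loss.

### 4.1 Generalization Analysis for Linear Predictors

There are subgradients $g^*(Z)\in\partial f(w^*;Z)$ with $\langle\mathbb Eg^*,w-w^*\rangle\ge0$ on $\mathcal W$ (Lemma 2). Let $\xi(Z)=g^*(Z)-\mathbb Eg^*$ be the gradient noise at the optimum, and let $\xi_t=\xi(Z_{j_t})$.

**Definition 2 (Proximal Companion).** Given a block $I$ and $\mu\ge\eta$, set $v_{\min I}=w^*$ and, for $t\in I$,
$$v_{t+1}=\arg\min_{v\in\mathcal W}\Big\{\eta f_t(v)+\mu\langle\xi_t,v\rangle+\tfrac12\|v-v_t\|^2\Big\}.$$
Let $v_t^{(k)}$ be the same sequence with $Z_k$ replaced by an independent copy.

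**Theorem 1 (Stability Bound).** *Suppose Assumption 1 holds. Fix the index sequence and a block $I$. The companion satisfies*
$$\|v_t-v_t^{(k)}\|\le6\mu L\sum_{s\in I,\ s<t}\mathbb I[j_s=k].$$
*The SGD iterates, even if $w_1$ depends on $S$, satisfy*
$$-\mathbb E\sum_{t\in I}\langle\xi_t,w_t-w^*\rangle\le3\big(LD\sqrt{Q_I}+\eta L^2Q_I\big).$$

The sampler enters only through $Q_I$. The same is true of the excess risk.

**Theorem 2 (Excess Risk for Arbitrary Sampling).** *Suppose Assumption 1 holds, and fix the index sequence. Consider either of the following cases.*

- *(Linear Case) Assumption 2 holds. The blocks are arbitrary, and $w_1$ may depend on $S$.*
- *(General Case) There is a single block, and $w_1$ is fixed.*

*Then*
$$\mathbb E\,\Phi(\bar w_{\mathcal F})\le\frac1{|\mathcal F|}\Big(\frac{3D^2}{\eta}+200\sum_I\big(LD\sqrt{Q_I}+\eta L^2Q_I\big)\Big).$$

We specialize this to the two sampling schemes of Section 3.1.

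**Corollary 1 (Multi-Pass SGD).** *Under Assumptions 1 and 2, for every $K\ge1$ and every data-independent sequence of permutations,*
$$\mathbb E\,\Phi(\bar w_T)\le\frac{3D^2}{\eta T}+200\Big(\eta L^2+\frac{LD}{\sqrt n}\Big).$$
*If $\eta=D/(L\sqrt n)$, then $\bar w_T$ and the average over any single pass both have expected excess risk at most $403LD/\sqrt n$.*

**Remark 4.** The rate $LD/\sqrt n$ is minimax optimal already for linear losses. Further passes therefore cost at most a constant factor in the worst-case rate, however many are made.

**Corollary 2 (Markov SGD).** *Suppose Assumption 1 holds, and let $G=\max_k\sum_{s=0}^{n-1}(H^s)_{kk}$. Take $T=Kn$, blocks of length $n$ and $\eta=D/(L\sqrt{Gn})$. If $K=1$ or Assumption 2 holds, then for every initial distribution of the chain,*
$$\mathbb E\,\Phi(\bar w_{\mathcal F})=O\big(G^{3/2}LD/\sqrt n\big).$$

**Remark 5.** The quantity $G$ counts expected returns and can be bounded for slowly mixing chains. The lazy walk on the three-dimensional torus has relaxation time of order $n^{2/3}$, yet $(H^s)_{kk}=O((s+1)^{-3/2}+1/n)$, so $G=O(1)$. For such chains, the case $K=1$ gives the optimal rate for all convex Lipschitz losses in $n$ steps. The bounds of P. Wang et al. [2022] require at least order $n^2$ steps.

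### 4.2 Generalization Analysis under Uniform Convergence

We now drop the linear structure and keep only its uniform convergence rate.

**Theorem 3 (Upper Bound).** *Under Assumptions 1 and 3, multi-pass SGD satisfies*
$$\mathbb E\,\Phi(\bar w_T)\le\frac{D^2}{2\eta T}+2\eta L^2+3(\eta L^2U^2)^{1/3}+\frac U{\sqrt n}.$$

**Theorem 4 (Lower Bound).** *Let $n\ge4$, $K\ge2$, $U\ge1$ and $0<\eta\le1/10$. There are a dimension $d$, a finite sample space, a distribution $\mathcal D$ and a convex $4$-Lipschitz loss with the following properties, where $\mathcal W$ is the unit ball.*

- *Assumption 3 holds for every distribution on the sample space.*
- *Run single-shuffle SGD from $w_1=0$ on data from $\mathcal D$, with any subgradient selection. Every suffix average $\bar w$ of $w_1,\dots,w_T$ satisfies*
$$\mathbb E\,\Phi(\bar w)\ge\tfrac1{500}\min\big\{1,\ \eta\sqrt n,\ (\eta U^2)^{1/3}\big\}.$$

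**Corollary 3 (Exact Rate).** *Fix $K\ge2$, and let $n,U,\eta$ be as in Theorem 4. Over convex $4$-Lipschitz problems on the unit ball that satisfy Assumption 3, the worst-case value of $\mathbb E\,\Phi(\bar w_T)$ for single-shuffle SGD started at $0$ is*
$$\Theta\Big(\min\Big\{1,\ \frac1{\eta n}+\min\big\{\eta\sqrt n,\ (\eta U^2)^{1/3}\big\}\Big\}\Big).$$

**Remark 6.** For $\eta=n^{-1/2}$, this is $\Theta(\min\{1,U^{2/3}n^{-1/6}\})$. Constant excess risk is therefore possible exactly when $U/\sqrt n\gtrsim n^{-1/4}$. Even for $U=1$, the best stepsize gives only $n^{-1/4}$, the same rate as without uniform convergence.

**Remark 7.** Reshuffling removes the effect, by the argument of Shamir [2016]. Given $S$ and the past, the next example is uniform among the $s$ examples left in the pass. Hence $\mathbb E(R-f_t)(w_t)\le U/\sqrt s$, which averages to at most $2U/\sqrt n$. For $U=1$ and $\eta=n^{-1/2}$, the worst-case rate is thus $n^{-1/2}$ with reshuffling and $n^{-1/6}$ without it.

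## 5 Conclusion

Uniform convergence does not protect SGD from a repeated data order, but linear structure does. Applying the counting identity to a proximal companion extends the positive result to all data-independent samplers.

Some questions remain. Our upper bounds do not cover the last iterate, and for general samplers they use the average over first visits. The lower bound uses exponentially large dimension. Corollary 3 treats the number of passes as a constant.

# Appendix

## A Technical Tools

For every $u\in\mathcal W$, convexity gives the usual one-step inequality
$$\|w_{t+1}-u\|^2\le\|w_t-u\|^2+2\eta\big(f_t(u)-f_t(w_t)\big)+\eta^2L^2.\tag{3}$$
Summing it with $u=w^*$ gives, for every realization,
$$\sum_{t=1}^T\big(f_t(w_t)-f_t(w^*)\big)\le\frac{D^2}{2\eta}+\frac{\eta L^2T}2.\tag{4}$$

**Lemma 1.** *Let $\Psi$ be convex and $\lambda$-Lipschitz. For $v\in\mathcal W$, let $v^+$ minimize $\Psi(\cdot)+\frac12\|\cdot-v\|^2$ over $\mathcal W$. The map $v\mapsto v^+$ is non-expansive, $\|v^+-v\|\le\lambda$, and for all $u\in\mathcal W$,*
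$$\|v^+-u\|^2\le\|v-u\|^2-\|v^+-v\|^2+2\big(\Psi(u)-\Psi(v^+)\big).\tag{5}$$

*Proof.* Non-expansiveness is the standard property of proximal maps. Inequality (5) expresses the $1$-strong convexity of the objective at its minimizer. Taking $u=v$ in (5) gives $\|v^+-v\|\le\lambda$. ∎

**Lemma 2.** *Under Assumption 1, there is a measurable selection $g^*(Z)\in\partial f(w^*;Z)$ with $\langle\mathbb Eg^*,w-w^*\rangle\ge0$ on $\mathcal W$. The noise satisfies $\|\xi\|\le2L$ and $\mathbb E\|\xi\|^2\le L^2$. The function*
$$\phi(w;Z)=f(w;Z)-f(w^*;Z)-\langle\xi(Z),w-w^*\rangle$$
*is non-negative on $\mathcal W$ and has mean $\Phi(w)$.*

*If Assumption 2 also holds, $g^*$ can be chosen so that $\phi(w;Z)=B(w;Z)+\chi(w)$, where $\chi\ge0$ on $\mathcal W$ and $B\ge0$ is a $2L$-Lipschitz function of $\langle w,x(Z)\rangle$.*

*Proof.* By optimality, some element of $\partial R(w^*)$ has non-negative inner product with $w-w^*$ for all $w\in\mathcal W$. Every element of $\partial R(w^*)$ is the mean of a measurable selection of $\partial f(w^*;Z)$ [Bertsekas, 1973]. This gives $g^*$, and the noise bounds follow from $\|g^*\|\le L$. By convexity, $\phi(w;Z)\ge\langle\mathbb Eg^*,w-w^*\rangle\ge0$.

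Under Assumption 2, the sum rule for $\partial R$ lets us take $g^*(Z)=\zeta(Z)x(Z)+\nu$. Here $\zeta(Z)\in\partial\ell(\langle w^*,x\rangle;Z)$, and $\nu\in\partial\psi(w^*)$ is deterministic. Set
$$B(w;Z)=\ell(\langle w,x\rangle;Z)-\ell(\langle w^*,x\rangle;Z)-\zeta(Z)\langle w-w^*,x\rangle,$$
$$\chi(w)=\psi(w)-\psi(w^*)-\langle\nu,w-w^*\rangle+\langle\mathbb Eg^*,w-w^*\rangle .$$
These sum to $\phi$, are non-negative by convexity and the choice of $g^*$, and $|\zeta|\le L$ gives the Lipschitz bound. ∎

## B Stability Bound (Proof of Theorem 1)

**Step 1: pathwise stability.** The function $\Psi_t=\eta f_t+\mu\langle\xi_t,\cdot\rangle$ is $3\mu L$-Lipschitz. If $j_t\ne k$, both companions apply the same non-expansive map. If $j_t=k$, each moves by at most $3\mu L$. Therefore
$$\|v_{t+1}-v^{(k)}_{t+1}\|\le\|v_t-v_t^{(k)}\|+6\mu L\,\mathbb I[j_t=k],$$
which proves the first claim.

**Step 2: summing over examples.** The vector $v_t^{(k)}$ is independent of $Z_k$, and $\mathbb E\xi(Z_k)=0$. Hence
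$$\mathbb E\langle\xi(Z_k),v_t-w^*\rangle=\mathbb E\langle\xi(Z_k),v_t-v_t^{(k)}\rangle .$$
Insert (1) and use $\mathbb E\|\xi\|\le L$ to obtain
$$-\mathbb E\sum_{t\in I}\langle\xi_t,v_t-w^*\rangle\le6\mu L^2\sum_{k=1}^n\ \sum_{s,t\in I,\ s<t}\mathbb I[j_s=k]\,\mathbb I[j_t=k]=3\mu L^2(Q_I-|I|).\tag{6}$$

**Step 3: comparing SGD with the companion.** Apply (3) with $u=v_{t+1}$, and then (5) with $\Psi=\Psi_t$ and $u=w_t$. The values of $f_t$ cancel, leaving
$$\begin{aligned}\|w_{t+1}-v_{t+1}\|^2&\le\|w_t-v_t\|^2-\|v_{t+1}-v_t\|^2+2\mu\langle\xi_t,w_t-v_{t+1}\rangle+\eta^2L^2\\&\le\|w_t-v_t\|^2+2\mu\langle\xi_t,w_t-v_t\rangle+\mu^2\|\xi_t\|^2+\eta^2L^2.\end{aligned}$$
Sum over $t\in I$, take expectations and use $\mu\ge\eta$:
$$-\mathbb E\sum_{t\in I}\langle\xi_t,w_t-v_t\rangle\le\frac{D^2}{2\mu}+\mu L^2|I|.$$
Adding (6) bounds the left side of the second claim by $D^2/(2\mu)+3\mu L^2Q_I$. The choice $\mu=\eta+D/(2L\sqrt{Q_I})$ completes the proof. ∎

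## C Excess Risk for Linear Predictors

### C.1 From Training Loss to Population Loss

**Lemma 3.** *Suppose Assumptions 1 and 2 hold. Fix the index sequence, and let $t_1<\dots<t_m$ be the first-visit times of a block $I$. Put $M=D^2+4\eta^2L^2|I|$. However the first iterate of the block depends on $S$,*
$$\mathbb E\sum_{i=1}^m\Phi(w_{t_i})\le6\,\mathbb E\sum_{i=1}^m\phi(w_{t_i};Z_{j_{t_i}})+83L\sqrt{mM}.$$

*Proof.* The examples $Z_{j_{t_i}}$ are i.i.d. Generate them as $Y_i^{\sigma_i}$, where all the $Y_i^+,Y_i^-$ are i.i.d. from $\mathcal D$ and the $\sigma_i$ are independent uniform signs. The unused examples $Y_i^{-\sigma_i}$ are independent of $S$. Put
$$B_i=B(w_{t_i};Y_i^{\sigma_i}),\qquad B_i'=B(w_{t_i};Y_i^{-\sigma_i}).$$
Then $\mathbb E\Phi(w_{t_i})=\mathbb E[B_i'+\chi(w_{t_i})]$. Since $\chi\ge0$, it suffices to prove
$$\mathbb E\sum_iB_i'\le6\,\mathbb E\sum_iB_i+83L\sqrt{mM}.\tag{7}$$
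Let $\gamma_0=\sqrt{M/m}$, and fix $\gamma\ge\gamma_0$.

**Step 1: codes.** An *instruction* consists of an index $i\in[m]$ and a label selecting one of the four vectors $\pm\gamma x(Y_i^+)$, $\pm\gamma x(Y_i^-)$. A *code* is a list of at most $r=\lfloor M/\gamma^2\rfloor\le m$ instructions with non-decreasing indices.

There are at most $4^r\binom{m+r}r$ codes, and this is at most $(8em/r)^r$ when $r\ge1$. The function $x\ln(8em/x)$ increases on $(0,m]$. The logarithm of the number of codes is therefore at most
$$\mathcal H(\gamma)=m(\gamma_0/\gamma)^2\ln\big(8e\gamma^2/\gamma_0^2\big).$$

A code defines a trajectory $\hat w$ on $I$. It starts at $w^*$ and takes projected subgradient steps of size $\eta$ on the same examples as SGD. Just before the step at time $t_i$, it adds the vectors of all instructions with index $i$. Call the resulting point $\hat w_i$.

The steps in $I$ before $t_i$ use only the first $i-1$ distinct examples of the block. Thus, for a fixed code and fixed $Y^\pm$, the point $\hat w_i$ depends only on $\sigma_1,\dots,\sigma_{i-1}$.

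**Step 2: some code follows SGD.** Build a code greedily. At time $t_i$, as long as some $x\in\{x(Y_i^+),x(Y_i^-)\}$ has $|\langle w_{t_i}-\hat w,x\rangle|>\gamma$, add $\gamma x$ to $\hat w$ with the sign of this inner product. Each addition lowers $\|w-\hat w\|^2$ by at least $2\gamma^2-\gamma^2=\gamma^2$.

A common subgradient step raises this squared distance by at most $4\eta^2L^2$, because subgradients are monotone and projection is non-expansive. The initial value is at most $D^2$. Hence there are at most $M/\gamma^2$ additions, and they form a code. For this code,
$$|B(\hat w_i;Y_i^\pm)-B(w_{t_i};Y_i^\pm)|\le2L\gamma\quad\text{for all }i.\tag{8}$$

**Step 3: a bound for all codes.** For a fixed code, let $\iota_i^\pm=\mathbb I[B(\hat w_i;Y_i^\pm)>4L\gamma]$ and $X_i=\iota_i^{-\sigma_i}-2\iota_i^{\sigma_i}$. Condition on all the $Y^\pm$ and on $\sigma_1,\dots,\sigma_{i-1}$. The mean of $(3/2)^{X_i}$ is then $1$, $35/36$ or $2/3$, according to whether $\iota_i^++\iota_i^-$ is $0$, $1$ or $2$. Hence $\mathbb E(3/2)^{\sum_iX_i}\le1$. Summing over codes and applying Jensen's inequality gives
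$$\mathbb E\max_{\text{codes}}\sum_iX_i\le\frac{\mathcal H(\gamma)}{\ln(3/2)}\le\frac52\mathcal H(\gamma).$$

For the code of Step 2, (8) shows that $B_i'>6L\gamma$ implies $\iota_i^{-\sigma_i}=1$, and that $\iota_i^{\sigma_i}=1$ implies $B_i>2L\gamma$. Consequently,
$$\sum_i\Pr(B_i'>6L\gamma)\le2\sum_i\Pr(B_i>2L\gamma)+\frac52\mathcal H(\gamma).$$

**Step 4: integration.** For $\gamma<\gamma_0$, bound the left side by $m$. We have $\int_{\gamma_0}^\infty\mathcal H=(3+\ln8)m\gamma_0$, so integrating over $\gamma>0$ gives
$$\frac1{6L}\mathbb E\sum_iB_i'\le m\gamma_0+\frac1L\mathbb E\sum_iB_i+\frac52(3+\ln8)\,m\gamma_0 .$$
Since $m\gamma_0=\sqrt{mM}$, this implies (7). ∎

### C.2 Proof of Theorem 2

By the definition of $\phi$, inequality (4) and Theorem 1,
$$\mathbb E\sum_{t=1}^T\phi(w_t;Z_{j_t})\le\frac{D^2}{2\eta}+\frac{\eta L^2T}2+3\sum_I\big(LD\sqrt{Q_I}+\eta L^2Q_I\big).\tag{9}$$
As $\phi\ge0$, the same bound holds for the sum over $\mathcal F$. Recall also that $T\le\sum_IQ_I$.

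*General Case.* For $t\in\mathcal F$, the iterate $w_t$ is independent of $Z_{j_t}$. Thus $\mathbb E\phi(w_t;Z_{j_t})=\mathbb E\Phi(w_t)$, and (9) bounds $\mathbb E\sum_{t\in\mathcal F}\Phi(w_t)$.

*Linear Case.* Apply Lemma 3 to each block. Since $m\le|I|\le Q_I$, we have $\sqrt{mM}\le D\sqrt{Q_I}+2\eta LQ_I$. With (9), this gives
$$\mathbb E\sum_{t\in\mathcal F}\Phi(w_t)\le\frac{3D^2}\eta+\sum_I\big(101LD\sqrt{Q_I}+187\eta L^2Q_I\big).$$

In both cases, convexity of $\Phi$ finishes the proof. ∎

### C.3 Proofs of Corollaries 1 and 2

For Corollary 1, take the passes as blocks. To treat a single pass, apply Theorem 2 to that pass with its data-dependent starting point.

For Corollary 2, let $q=\frac1T\sum_IQ_I$. Then $|\mathcal F|\ge T/q$ by (2), and $\sum_I\sqrt{Q_I}\le T\sqrt{q/n}$ by Cauchy–Schwarz. Conditionally on the chain, Theorem 2 bounds the expected excess risk by
$$\frac{3D^2q}{\eta T}+200\Big(\frac{LDq^{3/2}}{\sqrt n}+\eta L^2q^2\Big).$$
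Continue the chain past time $T$, and let $A_t=\sum_{s=0}^{n-1}\mathbb I[j_{t+s}=j_t]$. Then $q\le\frac2T\sum_{t\le T}A_t$. The Markov property gives $\mathbb EA_t^2\le2G^2$, so $\mathbb Eq^2\le8G^2$. Take expectations and substitute $\eta$. ∎

## D Upper Bound under Uniform Convergence (Proof of Theorem 3)

Fix $b\in[n]$, and split each pass into intervals $J$ with $b\le|J|<2b$. Let $s=\min J$. We have $\|w_t-w_s\|\le\eta L(t-s)$, and $R-f_t$ is $2L$-Lipschitz. The examples used in $J$ are i.i.d., so
$$\mathbb E\sum_{t\in J}(R-f_t)(w_t)\le U\sqrt{|J|}+\eta L^2|J|(|J|-1).$$
Summing over $J$ and adding (4) gives
$$\mathbb E\,\Phi(\bar w_T)\le\frac{D^2}{2\eta T}+2\eta L^2b+\frac U{\sqrt b}.$$
Take $b=\min\{n,\lceil(U/(\eta L^2))^{2/3}\rceil\}$. ∎

## E Lower Bound (Proofs of Theorem 4 and Corollary 3)

The first pass records the ordered sample in one coordinate. Later passes follow a loop in a subspace reserved for that sample. On the loop, the loss is large for all but $O(b)$ examples, and the current example is among the exceptions.

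Since the data are i.i.d., we may assume $j_t\equiv t\pmod n$. Set
$$b=\Big\lfloor\min\Big\{\frac{\sqrt n}2,\ \Big(\frac U{10\eta}\Big)^{2/3},\ \frac1{2\eta}\Big\}\Big\rfloor\ge1,\qquad h=b^2 .$$

### E.1 The Trajectory

Work in the orthogonal sum $E=\mathbb R^n\oplus\mathbb R^h\oplus\mathbb R^h$. Let $(e_l)$ and $(e_l')$ be the standard bases of the second and third summands. For $k\in\mathbb Z_n$, define $y_k$ in the first summand by
$$y_k(i)=\frac\eta{\sqrt{2b}}\big(b-\operatorname{dist}(i,k)\big)_+,$$
where $\operatorname{dist}$ is the cyclic distance. All the $y_k$ have the same norm $\rho$, with $\rho^2=\eta^2(2b^2+1)/6$. Hence $\eta b/2\le\rho\le\eta b/\sqrt2$.

The vector $d_k=(y_k-y_{k+1})/\eta$ has unit norm. For $0\le l<b$, its entry is $(2b)^{-1/2}$ at $k-l$ and $-(2b)^{-1/2}$ at $k+1+l$. Its other entries vanish.

For $l\in[h]$, put
$$q_l=\frac{y_{h+1}}h+\frac\rho b\Big(e_l-\frac1h\sum_{l'}e_{l'}\Big).$$
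These vectors are mutually orthogonal, have norm $\rho/b\le\eta$ and sum to $y_{h+1}$. Let $u=\frac1b\sum_le_l'$, a unit vector. For $i\ge1$, define $p_i=p_i'+p_i''$ by
$$p_i'=\begin{cases}q_1+\dots+q_{i-1},&i\le h,\\ y_i,&i>h,\end{cases}\qquad p_i''=\frac\rho b\sum_{1\le l\le\min\{h,\,i-h-1\}}e_l' .$$
Set $g_i=(p_i-p_{i+1})/\eta$. Then $p_1=0$, $\|p_i\|\le\sqrt2\rho\le1/2$ and $\|g_i\|\le\sqrt2$. Also $\langle u,p_i\rangle\in[0,\rho]$, with value $\rho$ for $i>2h$.

**Lemma 4.** *The following statements hold.*

(a) *$\langle g_i,p_i\rangle\ge0$.*

(b) *$\langle g_i,p_{i'}-p_i\rangle\le0$ whenever $i\equiv i'\pmod n$.*

(c) *$\langle u-y_i/\rho,\,p_i\rangle\le0$.*

(d) *Let $V_k=\{y_k/\rho,\ d_k,\ g_k\}$ for $k\in[n]$. Then $g_i\in V_k$ whenever $i\equiv k$, and for all $x\in E$,*
$$\sum_{k=1}^n\sum_{v\in V_k}\langle v,x\rangle^2\le10b\|x\|^2 .$$

*Proof.* In (a) and (b), the two orthogonal components $p'$ and $p''$ can be treated separately. For $p''$, each increment is orthogonal to the current point, and all points and increments have non-negative entries. This gives (a) and (b) for that component.

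For $p'$, the inner product in (a) is $0$ when $i\le h$, and it is $\langle d_i,y_i\rangle=\eta/2$ otherwise. For (b) with $i\ne i'$, there are three cases.

- If $i,i'>h$, the two points coincide.
- If $i\le h<i'$, the inner product is $-\langle y_{h+1},y_i\rangle/(h\eta)\le0$.
- If $i'=k\le h<i$, it is $\frac{k-1}h\langle d_k,y_{h+1}\rangle-\eta/2$. Since $h+b\le n/2$, the position $k+1+l$ is at least as close to $h+1$ as $k-l$ is, for $0\le l<b$. Hence $\langle d_k,y_{h+1}\rangle\le0$.

For (c) with $i\le h$, we have $\langle u,p_i\rangle=0\le\langle y_i,p_i\rangle$. For $i>h$, we have $\langle y_i/\rho,p_i\rangle=\rho\ge\langle u,p_i\rangle$.

For (d), note that $g_i=d_i$ for $i>2h$, and that $2h\le n/2$. Each of the families $(y_k/\rho)$ and $(d_k)$ consists of unit vectors, and each coordinate lies in at most $2b$ of their supports. Each family therefore contributes at most $2b\|x\|^2$. Finally, $g_k=\mathbb I[k>h]\,d_k+o_k$, where the $o_k$ are mutually orthogonal with norm at most $1$. The family $(g_k)$ thus contributes at most $2(2b+1)\|x\|^2\le6b\|x\|^2$. ∎

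### E.2 The Loss

Let $\mathcal Z=\{l/(2n^2):l\in[n^2]\}$, and let $\mathcal D$ be uniform on $\mathcal Z$. Choose $0<\delta\le\rho/(400n)$ such that $\theta=\eta\delta$ is transcendental. For finite strings $\alpha$ over $\mathcal Z$, define
$$c(\emptyset)=0,\qquad c(\alpha z)=(1-\theta)c(\alpha)+\theta z .$$
These numbers lie in $[0,1/2]$. They are distinct, because $c(\alpha)/\theta$ is a polynomial in $1-\theta$ whose coefficients are the nonzero rational letters of $\alpha$. Define the affine function
$$\tau_\alpha(x)=\frac\delta2\Big(x^2-\big(x-c(\alpha)\big)^2\Big).$$

Let $\mathcal A$ be the set of sequences $a\in\mathcal Z^n$ with distinct entries, extended periodically. The parameter is $w=(w^0,\tilde w)$, where $w^0\in\mathbb R$ and $\tilde w=(w^a)_{a\in\mathcal A}$ has one component $w^a\in E$ for each $a$. Let $r_{a,z}=y_k/\rho$ if $z=a_k$, and $r_{a,z}=0$ if $z$ does not occur in $a$.

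Define $f(w;z)$ as $-\delta zw^0$ plus the maximum of the following pieces:

1. $\tau_\alpha(w^0)$, for every string $\alpha$ of length less than $n$;
2. $\langle g_i,w^a-p_i\rangle+\tau_{a_1\cdots a_{n+i-1}}(w^0)$, for every $a\in\mathcal A$ and $i\in[T-n]$ with $a_i=z$;
3. $\langle u-r_{a,z},w^a\rangle-\rho/8$, for every $a\in\mathcal A$;
4. $3\|\tilde w\|-6\rho$.

This loss is convex and $4$-Lipschitz, and $f(0;z)=0$ by Lemma 4(a). Let $\tilde f$ be the same maximum with every $\tau_\alpha$ replaced by $0$. On the unit ball, $\tilde f\ge0$ and $|f-\tilde f|\le2\delta$.

### E.3 Uniform Convergence

Define the following function, which does not depend on $z$:
$$\bar f(w)=\max\Big\{0,\ \max_a\langle u,w^a\rangle-\rho/8,\ 3\|\tilde w\|-6\rho\Big\}.$$
If $\|\tilde w\|\ge4\rho$, piece 4 is at least $\frac32\|\tilde w\|$, while every other piece of $\tilde f$ or $\bar f$ is at most $\sqrt2\|\tilde w\|$. In this case $\tilde f(w;z)=\bar f(w)$.

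If $\|\tilde w\|<4\rho$, Lemma 4(a) and the first part of (d) give
$$|\tilde f(w;z)-\bar f(w)|\le\max_{a,k:\ a_k=z}\ \max_{v\in V_k}|\langle v,w^a\rangle| .$$
Squaring, summing over $z$ and applying Lemma 4(d), we get
$$\sum_z\big(\tilde f(w;z)-\bar f(w)\big)^2\le10b\|\tilde w\|^2\le80\eta^2b^3 .$$

Thus, for every $w\in\mathcal W$, the vector $(f(w;z)-\bar f(w))_{z\in\mathcal Z}$ has Euclidean norm at most $9\eta b^{3/2}+2\delta n\le10\eta b^{3/2}\le U$.

Let $P$ be any distribution on $\mathcal Z$, and let $\hat P$ be its empirical version from $s$ samples. By Cauchy–Schwarz, the supremum in Assumption 3 is at most $U\|P-\hat P\|_2$. Since $\mathbb E\|P-\hat P\|_2^2\le1/s$, Assumption 3 holds.

### E.4 The Iterates and Their Risk

With probability at least $1/2$, the sample has distinct entries and equals some $a\in\mathcal A$. On this event, we show by induction that:

- $w_t^0=c(a_1\cdots a_{t-1})$;
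- $w_t^a=0$ for $t\le n$, and $w^a_t=p_{t-n}$ for $t>n$;
- all other components vanish.

Suppose this holds at time $t$. Among the pieces of $f(\cdot\,;a_t)$, exactly one contains $\tau_{a_1\cdots a_{t-1}}$. Its value at $w_t$ is $\frac\delta2(w_t^0)^2\ge0$. We check that all other pieces are strictly smaller.

Every other piece of type 1 or 2 has a strictly smaller $\tau$ term. The remaining term of a type 2 piece is non-positive. This follows from Lemma 4(a) if the relevant component of $w_t$ is zero. Otherwise it follows from Lemma 4(b), because $a_i=a_t$ forces $i\equiv t\pmod n$. Pieces of type 3 are negative, by Lemma 4(c) or because their component is zero. Piece 4 is negative because $\|\tilde w_t\|\le\sqrt2\rho$.

The loss is therefore differentiable at $w_t$. The gradient step sends $w^0_t$ to $(1-\theta)w_t^0+\theta a_t$. For $t>n$, it also sends $p_{t-n}$ to $p_{t-n+1}$. The new point has squared norm at most $1/2$, so the projection is inactive. This completes the induction.

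We have $\langle u,w_t^a\rangle\ge0$ for all $t$, and $\langle u,w_t^a\rangle=\rho$ for $t>n+2h$. Since $n+2h\le3T/4$, every suffix average satisfies $\langle u,\bar w^a\rangle\ge\rho/4$. Piece 3 then gives $\tilde f(\bar w;z)\ge\rho/8$ for every $z$ outside the sample, and these $z$ have probability at least $3/4$. Using $\tilde f\ge0$ and $R(w^*)\le R(0)=0$, we obtain
$$\mathbb E\,\Phi(\bar w)\ge\frac12\cdot\frac34\cdot\frac\rho8-2\delta\ge\frac\rho{25}\ge\frac{\eta b}{50}\ge\frac1{500}\min\big\{1,\eta\sqrt n,(\eta U^2)^{1/3}\big\}.$$
This proves Theorem 4. ∎

### E.5 Proof of Corollary 3

For the lower bound, combine Theorem 4 with the deterministic loss $f(w)=-\lambda w$ on $[-1,1]$, where $\lambda=\min\{1,1/(2\eta T)\}$. This loss satisfies Assumption 3. Its iterates stay below $1/2$, so its excess risk is at least $\lambda/2$.

For the upper bound, the excess risk never exceeds $LD=8$. Theorem 3.3 of Vansover-Hager et al. [2025] states that averaged single-shuffle SGD on a convex Lipschitz loss has expected excess risk $O(1/(\eta T)+\eta\sqrt T+\eta T/n)$. For fixed $K$, this settles the case $\eta\sqrt n\le(\eta U^2)^{1/3}$.

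In the remaining case $U\le\eta n^{3/4}$. Both $U/\sqrt n$ and $\eta$ are then at most $(\eta U^2)^{1/3}$, and Theorem 3 gives the claim. ∎
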